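# Adapting Experiments to Learn Linear Cyclic Models without a Stability Margin

Claude

*Autonomous unpublished manuscript*

## Abstract

The direct effects in a linear cyclic model with latent variables are identified by $O(\log n)$ surgical experiments on its $n$ variables, and these experiments can be chosen without looking at any data. We ask which experiments also guarantee, for a sample size fixed in advance, that the estimates are accurate. We consider Gaussian models with bounded coefficient norm and bounded disturbance variances that are stable under every intervention, but may be arbitrarily close to instability. If the experiments are chosen in advance, uniformly consistent estimation takes exactly $n$ of them. If they may depend on earlier results, an expected $\Theta(\log n)$ are necessary and sufficient. Once the sample size $N$ exceeds a polynomial in $n$, the best worst-case mean squared error of a direct effect is of order $\sqrt n/N$ in the first case and $1/N$ in the second. The adaptive procedure rests on the paving theorem of Marcus, Spielman and Srivastava. We also show that experiments that each randomize fewer than $\lfloor n/2\rfloor$ variables never give a uniform guarantee.

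## 1 INTRODUCTION

A scientist who plans a series of experiments needs to know which variables to manipulate and how many samples to collect. For linear models with feedback and latent confounding, Eberhardt, Hoyer and Scheines (2010) answered the first question with the *pair condition*. The direct effects are identified exactly when, for each ordered pair of variables, some experiment randomizes the first and not the second. About $2\log_2 n$ experiments on $n/2$ variables each meet this condition. The condition does not mention the data, and so neither does their rule for picking the next experiment. For identifiability there is nothing to gain from looking at the results.

The second question requires more than identifiability, because some sample size must be adequate whichever model is true. Feedback can prevent this. As a small example, take $\gamma<1$ and, omitting disturbances,

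$$x_1:=-\tfrac\gamma2(x_2+x_3),\qquad x_2:=\tfrac\gamma2(x_3-x_1),\qquad x_3:=\tfrac\gamma2(x_2-x_1).$$

For $\gamma$ near 1 this system is stable under all interventions and regulates the sum $x_1+(x_2+x_3)/2$. The sum hardly responds to an intervention that leaves $x_1$ alone, nor to one that leaves both $x_2$ and $x_3$ alone. Now let a fourth variable depend on this sum. The four single-variable experiments satisfy the pair condition, yet as $\gamma\to1$ they lose all power to detect the dependence. The mechanism resembles perfect adaptation in biochemical networks (Yi et al. 2000). Better experiments exist, but which ones are better depends on where the loops are.

Several lines of earlier work bear on the problem. Hyttinen et al. (2012) give the full identifiability theory, and Hyttinen et al. (2013) construct the smallest sets of experiments that satisfy the pair condition. Mokhtarian et al. (2023) and Sharifian et al. (2025) design experiments for recovering cyclic graphs without latent variables, and Oh et al. (2026) bound the sample cost of observational discovery under eigenvalue assumptions. The distinction between pointwise and uniform consistency was brought to causal inference by Robins et al. (2003), who traced the gap to near-violations of faithfulness.

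The closest work is that of Hütter and Rigollet (2019). They estimate sparse models from fixed experiments, assuming independent unit-variance disturbances and a margin $\|B\|\le1-\eta$ on the matrix of direct effects. Their squared-error bound for penalized likelihood grows as $\eta^{-8}$, and their bound for the estimator of Hyttinen et al. involves conditioning constants that they leave uncontrolled. We know of no earlier work that determines what experiments can guarantee when there is no margin.

In this paper we determine it for Gaussian models with arbitrary confounding, bounded $\|B\|$ and bounded disturbance variances. We assume neither sparsity nor faithfulness. The error in the table is the worst-case mean squared error of a direct effect, for a total sample size $N$ above a polynomial in $n$.

| Surgical experiments | To identify | For uniform consistency | Best error |
|---|---|---|---|
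| chosen in advance | $\Theta(\log n)$ (known) | exactly $n$ | $\Theta(\sqrt n/N)$ |
| chosen adaptively | $\Theta(\log n)$ (known) | $\Theta(\log n)$ in expectation | $\Theta(1/N)$ |

Thus no design fixed in advance uses fewer experiments than the naive one, which leaves out each variable in turn. Looking at the results restores the logarithmic count.

## 2 MODEL

Let $V=\{1,\dots,n\}$ with $n\ge4$, and let $x:=Bx+e$, where $b_{ui}$ is the direct effect of $x_i$ on $x_u$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\mathbf 1_i$ for the $i$th unit vector. Fix $\Lambda\ge1$. A model is *admissible* if:

- $B$ has zero diagonal and $\|B\|\le\Lambda$;
- every principal submatrix of $B$ has spectral radius below 1;
- $e$ is centered Gaussian with a positive definite covariance matrix whose diagonal entries are at most 1.

The second requirement is the stability assumption of Eberhardt et al. Latent variables appear as correlations in $e$. Let $\mathcal K$ be the compact convex set of zero-diagonal matrices of norm at most $\Lambda$. The letter $C$ denotes constants that depend only on $\Lambda$ and may change from line to line.

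We name an experiment by the set $U$ of variables that it leaves alone. The variables in $J=V\setminus U$ are randomized, with $x_J\sim N(0,I)$ independent of $e$, and

$$x_U=B_{UU}x_U+B_{UJ}x_J+e_U .$$

The *experimental effects* form the matrix $T=(I-B_{UU})^{-1}B_{UJ}$. Let $E$ be the $n\times|J|$ matrix with the identity in rows $J$ and $T$ in rows $U$.

Given $N'\ge4n$ samples, let $\hat T$ and $\Xi$ be the least squares coefficients of $x_U$ and of $e_U$ on $x_J$. Define $\hat E$ from $\hat T$ in the same way. Then, exactly,

$$(I-B_{UU})\hat T=B_{UJ}+\Xi. \tag{1}$$

Given the samples of $x_J$, row $u$ of $\Xi$ is centered Gaussian with covariance $\operatorname{Var}(e_u)S^{-1}$, where $S$ is their Wishart Gram matrix. We have $\mathbb E S^{-1}=I/(N'-|J|-1)$, and $1/(S^{-1})_{jj}$ is $\chi^2$ with $N'-|J|+1$ degrees of freedom. It follows that

$$\operatorname{Cov}(\text{a row of }\Xi)\preceq \frac{2}{N'}I,\qquad \mathbb E\,\Xi_{uj}^4\le\frac{12}{N'^2},\qquad \mathbb E\|\Xi\|_F^4\le\frac{12n^4}{N'^2}. \tag{2}$$

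In particular, the *leave-one-out* experiment $U=\{u\}$ estimates each entry of row $u$ with mean squared error at most $2/N'$.

A *procedure* takes a budget $N$, draws at most $N$ samples in total, and returns an estimate $\hat B$. We clip all estimated entries to $[-\Lambda,\Lambda]$. The procedure is *blind* if its experiments and sample sizes are chosen, possibly at random, before any data are seen. Otherwise it is *adaptive*. Passive observation ($U=V$) is allowed and is not counted as an experiment. The *risk* is

$$R(N)=\sup_{\text{admissible models}}\ \max_{u,i}\ \mathbb E(\hat b_{ui}-b_{ui})^2,$$

and the procedure is *uniformly consistent* if $R(N)\to0$ as $N\to\infty$.

For lower bounds we use Le Cam's two-point method (Tsybakov 2009). Suppose two admissible models differ by $\delta$ in some direct effect, and the data have laws $P$ and $P'$ under them. Since $t^2+(t-\delta)^2\ge\delta^2/2$ for all $t$, Pinsker's inequality gives

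$$R(N)\ge\frac{\delta^2}{4}\int\min(dP,dP')\ge\frac{\delta^2}{4}\Big(1-\sqrt{\mathrm{KL}(P,P')/2}\Big). \tag{3}$$

## 3 PROCEDURE

The procedure first searches for experiments that leave only weak feedback intact, and then estimates $B$ from such experiments. We begin with the estimation step.

### 3.1 FROM WEAK FEEDBACK TO ACCURATE ESTIMATES

Put $\varepsilon=1/(100\Lambda^2)$. We say that a list $U_1,\dots,U_L$ *surrounds* $u$ if every $U_k$ contains $u$ and each other variable lies in at most $\varepsilon L$ of them. We estimate row $u$ of $B$, written as a vector $b$, by

$$\hat b\in\arg\min_{b':\,b'_u=0}\ \sum_{k}\|\hat E_k^{\top}(\mathbf 1_u-b')\|^2 .$$

This is the least squares solution of the linear constraints of Hyttinen et al. (2012).

**Lemma 1.** *Let $U_1,\dots,U_L$ surround $u$, with $N'\ge 4n$ fresh samples each. Let $\mathcal G$ be the event that $\|\hat T_k\|\le5\Lambda$ for all $k$.*

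*(a) In every admissible model, $\mathbb E\big[\|\hat b-b\|^2\,1_{\mathcal G}\big]\le10n/N'$.*

*(b) If $\|B_{U_kU_k}\|\le3/4$ for all $k$, then $\Pr(\mathcal G^c)\le CLn^4/N'^2$, and each entry of $\hat b$ has mean squared error at most $20/(LN')+CLn^4/N'^2$.*

*Proof.* Let $F_k$ be $\hat E_k$ with row $u$ deleted, let $\xi_k$ be row $u$ of $\Xi_k$, and let $H=\sum_kF_kF_k^\top$. Equation (1) gives $\hat E_k^\top(\mathbf 1_u-b)=\xi_k$. So, when $H$ is invertible,

$$\hat b-b=H^{-1}\sum_kF_k\xi_k .$$

For a vector $v$ with $v_u=0$ we have $F_k^\top v=v_{J_k}+\hat T_k^\top v_{U_k}$. On $\mathcal G$ this yields

$$\|v\|^2\le2\|F_k^\top v\|^2+(50\Lambda^2+1)\|v_{U_k}\|^2 .$$

The average of $\|v_{U_k}\|^2$ over $k$ is at most $\varepsilon\|v\|^2$. Hence $\|v\|^2\le(2/L)v^\top Hv+0.51\|v\|^2$, and $H\succeq(L/5)I$. A least squares fit satisfies $(\hat b-b)^\top H(\hat b-b)\le\sum_k\|\xi_k\|^2$, so (a) follows from (2).

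For (b), let $\zeta=\max_k\|\Xi_k\|_F$, so that $\mathbb E\zeta^4\le12Ln^4/N'^2$. Since $\|(I-B_{U_kU_k})^{-1}\|\le4$, we have $\|T_k\|\le4\Lambda$ and $\|\hat T_k-T_k\|\le4\zeta$. Thus $\mathcal G$ holds when $\zeta\le1/4$, and Markov's inequality bounds $\Pr(\zeta>1/4)$ by $CLn^4/N'^2$.

Let $F_k^\circ$ and $H^\circ$ be the population versions of $F_k$ and $H$. As above, $H^\circ\succeq(L/5)I$. When $\zeta\le1/4$, the inverses of $H/L$ and $H^\circ/L$ differ by at most $C\zeta$, and $\|F_k-F_k^\circ\|\le4\zeta$. Therefore $\hat b-b$ is within $C\zeta^2$ of $(H^\circ)^{-1}\sum_kF_k^\circ\xi_k$. By (2), the latter vector is centered with covariance at most $(2/N')(H^\circ)^{-1}\preceq\frac{10}{LN'}I$. When $\zeta>1/4$, clipping bounds each error by $2\Lambda$. □

### 3.2 FINDING EXPERIMENTS WITH WEAK FEEDBACK

Large sets with weak internal feedback always exist. We use the following form of the solution to the Kadison–Singer problem.

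**Paving theorem** (Marcus et al. 2015, Theorem 6.1). *For every $\theta>0$ there is a number $r(\theta)$ such that the index set of any zero-diagonal Hermitian matrix $A$ splits into at most $r(\theta)$ blocks $W$ with $\|A_{WW}\|\le\theta\|A\|$.*

Given $A\in\mathcal K$, apply this with $\theta=1/(4\Lambda)$ to $(A+A^\top)/2$ and to $(A-A^\top)/(2\mathrm i)$, and intersect the two partitions. We obtain at most $r$ blocks with $\|A_{WW}\|\le1/2$, where $r$ depends only on $\Lambda$. Fix one such paving for each $A$.

We cannot pave $B$, since it is unknown. We therefore pave the current estimate and improve the estimate with the resulting experiments. These experiments may be badly conditioned, and the main point is that they yield progress nevertheless.

Let $g=\lceil2/\varepsilon\rceil$ and $L=\lceil4\varepsilon^{-2}\ln n\rceil$. Fix colorings $\chi_1,\dots,\chi_L$ of $V$ with $g$ colors such that any two variables share a color in at most $\varepsilon L$ of them. Random colorings have this property with positive probability, by Hoeffding's inequality. The *cells* of $(A,\ell)$ are the nonempty intersections of the paving blocks of $A$ with the color classes of $\chi_\ell$. There are at most $rg$ cells, and each satisfies $\|A_{UU}\|\le1/2$.

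> **Program 1.** Start with $A=0$ and put $t=\lceil\log_2(32\Lambda^2n^3)\rceil$.
>
> **Search.** Repeat $t$ times:
>
> 1. Draw $\ell$ uniformly from $\{1,\dots,L\}$.
> 2. For each cell $U$ of $(A,\ell)$, run experiment $U$ with $N_1=\lfloor N/(3rgt)\rfloor$ samples. Form $\bar T$ from $\hat T$ by setting all singular values above $4\Lambda$ to zero. Put $A'_{UU}=A_{UU}$ and $A'_{UJ}=(I-A_{UU})\bar T$.
> 3. Replace $A$ by the point of $\mathcal K$ nearest to $A'$ in Frobenius norm.
>
> **Estimation.** For every $\ell$ and every cell $U$ of $(A,\ell)$, run experiment $U$ with $N_2=\lfloor N/(3rgL)\rfloor$ samples. If all of these have $\|\hat T\|\le5\Lambda$, estimate each row $u$ as in Section 3.1 from the $L$ cells containing $u$.
>
> **Fallback.** Otherwise, estimate $B$ from the $n$ leave-one-out experiments, with $\lfloor N/(3n)\rfloor$ samples each.

The next lemma bounds the new error between cells by the old error within cells. It assumes nothing about the conditioning of $I-B_{UU}$.

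**Lemma 2.** *Let $D=A-B$. For each cell $U$ in a round of the search,*

$$\|A'_{UJ}-B_{UJ}\|_F^2\le32\Lambda^2\|D_{UU}\|_F^2+2\|\Xi\|_F^2 .$$

*Proof.* Take an orthonormal basis $(\phi_j)$ of $\mathbb R^J$ with $\hat T\phi_j=\sigma_j\psi_j$. Here the $\psi_j$ with $\sigma_j>0$ are orthonormal and the others are zero. Dropping the index $j$, equation (1) gives

$$\sigma(I-A_{UU})\psi=B_{UJ}\phi+\Xi\phi-\sigma D_{UU}\psi . \tag{4}$$

We claim that

$$\|(A'_{UJ}-B_{UJ})\phi\|\le\|\Xi\phi\|+4\Lambda\|D_{UU}\psi\| . \tag{5}$$

If $\sigma\le4\Lambda$, the left side of (4) equals $A'_{UJ}\phi$, and (5) follows.

If $\sigma>4\Lambda$, then $A'_{UJ}\phi=0$, so the left side of (5) is at most $\Lambda$. Because $\|A_{UU}\|\le1/2$, taking norms in (4) gives

$$\sigma/2\le\Lambda+\|\Xi\phi\|+\sigma\|D_{UU}\psi\|.$$

Multiplying by $4\Lambda/\sigma<1$ gives $2\Lambda\le\Lambda+\|\Xi\phi\|+4\Lambda\|D_{UU}\psi\|$. So the right side of (5) is at least $\Lambda$, and (5) holds again.

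Squaring (5) and summing over $j$ proves the lemma. □

**Theorem 1.** *For $N\ge n^C$, Program 1 has risk at most $C/N$. In every admissible model it uses at most $C\log n$ experiments in expectation.*

*Proof.* Summing Lemma 2 over the cells, and adding the unchanged diagonal blocks, gives

$$\|A'-B\|_F^2\le33\Lambda^2\sum_U\|D_{UU}\|_F^2+2\sum_U\|\Xi_U\|_F^2 . \tag{6}$$

The matrix $D$ has zero diagonal, and two variables share a cell for at most a fraction $\varepsilon$ of the values of $\ell$. So the first term averages to at most $\|D\|_F^2/2$. By (2), the second term has expectation at most $4n^2/N_1$. Projecting onto the convex set $\mathcal K$ does not increase the distance to $B\in\mathcal K$. Since $\|B\|_F^2\le\Lambda^2n$, at the end of the search

$$\mathbb E\|A-B\|_F^2\le2^{-t}\Lambda^2n+8n^2/N_1\le1/(16n^2),$$

provided $N_1\ge256n^4$. Thus $\|A-B\|_F\le1/4$ with probability at least $1-n^{-2}$.

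Condition on the outcome of the search. The $L$ cells containing $u$ surround $u$. If $\|A-B\|_F\le1/4$, every cell has $\|B_{UU}\|\le3/4$. For $N\ge n^C$, Lemma 1(b) then shows that the fallback has probability at most $1/N$ and that each entry has mean squared error at most $C/N$.

If instead $\|A-B\|_F>1/4$, Lemma 1(a) and the leave-one-out bound give mean squared error at most $Cn\log n/N$. This case has probability at most $n^{-2}$, so the risk is at most $C/N$.

Search and estimation use at most $rg(t+L)$ experiments. The fallback adds $n$ with probability at most $n^{-2}+1/N$. □

Randomization can be avoided at the cost of a logarithm. In each round, run all $L$ colorings with $\lfloor N_1/L\rfloor$ samples per experiment and average the matrices $A'$. By convexity, (6) holds with its right side averaged over $\ell$, for every realization of the noise. Then $\|A-B\|_F\le1/4$ with probability tending uniformly to one as $N\to\infty$, and the fallback can be dropped. This gives a deterministic, uniformly consistent procedure with $O(\log^2n)$ experiments.

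## 4 UNIFORM CONSISTENCY

We now ask what can be done without adapting. The obstacle is the example of Section 1, extended to many regulating loops, any one of which suffices to hide an effect.

**Definition 1.** A *trap* consists of two distinct variables $u$ and $a$, together with $p=\lfloor(n-2)/2\rfloor$ disjoint pairs among the remaining variables. An experiment $U$ *exposes* the trap if $u\in U$, $a\notin U$, and $U$ contains none of the pairs.

**Lemma 3.** *For each trap and all $\eta,\delta\in(0,1/2]$ there are two admissible models, with $b_{ua}=0$ and $b_{ua}=\delta$, that have the following properties. Both have $\|B\|<1$ and passive covariance matrix $I/2$. The Kullback–Leibler divergence between them in one sample is at most $6\delta^2$ for an experiment that exposes the trap, and at most $12n\eta\delta^2$ for any other.*

*Proof.* Let $W$ consist of $u$ and the variable left over when $n$ is odd. Define

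$$v=\mathbf 1_a+\frac1{2\sqrt p}\sum_{i\text{ paired}}\mathbf 1_i,$$

$$G=vv^\top+\Big(1-\frac1{4p}\Big)\sum_{\text{pairs }\{i,j\}}(\mathbf 1_i-\mathbf 1_j)(\mathbf 1_i-\mathbf 1_j)^\top+\sum_{i\in W}\mathbf 1_i\mathbf 1_i^\top .$$

The vectors appearing in $G$ are orthogonal and $\|v\|^2=3/2$. Thus $0\preceq G\preceq2I$ and $Gv=\frac32v$. Also, $G$ has unit diagonal. Put

$$B^\delta=(1-\eta)(I-G)+\delta\,\mathbf 1_uv^\top .$$

Row and column $u$ of $B^0$ vanish, so $(B^\delta)^\top B^\delta=(B^0)^2+\delta^2vv^\top$. This matrix has eigenvalue at most $5/8$ on $v$, and eigenvalues at most $(1-\eta)^2$ on $v^\perp$. Hence $\|B^\delta\|<1$, which implies stability in all experiments.

As in the non-identifiability argument of Hyttinen et al. (2012), we compensate for the change in $B$ through the disturbances. Take $e=(I-B^\delta)y$ with $y\sim N(0,I/2)$. The disturbance variances are at most 1, and under passive observation $x=y$. We compare the model for $\delta$ with the model for $0$.

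If $u\in J$, the two laws coincide. Suppose $u\in U$, let $E$ be the effect matrix of $B^0$, and put $w=E^\top v$. The vector $x-y$ solves the equations of $U$ without disturbances, and $u$ has no children. So, for every $\delta$, the coordinates of $x-y$ other than $u$ are those of $E(x_J-y_J)$, while

$$x_u=y_u+\delta\,w^\top(x_J-y_J).$$

Revealing $x_J$ and all $y_i$ with $i\ne u$ can only increase the divergence. Given these, $x_u$ is Gaussian with variance $1/2$. The divergence is therefore at most

$$\delta^2\,\mathbb E\big(w^\top(x_J-y_J)\big)^2=\tfrac32\delta^2\|w\|^2. \tag{7}$$

It remains to bound $w$. Let $M=I-B^0=\eta I+(1-\eta)G$, so that $0\prec M\preceq2I$. For a unit vector $h\in\mathbb R^J$, the vector $z=Eh$ satisfies $(Mz)_U=0$. It therefore minimizes $z^\top Mz$ among vectors equal to $h$ on $J$, and

$$\eta\|z\|^2+(1-\eta)(v^\top z)^2\le z^\top Mz\le2 .$$

Since $v^\top z=w^\top h$, this gives $\|w\|^2\le4$.

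If $U$ does not expose the trap, it contains $a$ or a pair $\{i,j\}$. Correspondingly, $f=\mathbf 1_a$ or $f=\sqrt p(\mathbf 1_i+\mathbf 1_j)$ is supported on $U$, with $Gf=v$ and $\|f\|^2\le n$. Then

$$0=f^\top Mz=\eta f^\top z+(1-\eta)v^\top z,$$

so $(v^\top z)^2\le4\eta^2n\|z\|^2\le8n\eta$. Thus $\|w\|^2\le8n\eta$, and (7) gives both bounds. □

**Theorem 2.**

*(a) The least number of experiments in a uniformly consistent blind procedure is exactly $n$.*

*(b) A uniformly consistent blind procedure whose experiments all have $|U|\ge s$ needs at least $\exp\big((s-1)(s-2)/(2n)\big)$ experiments. For each integer $1\le s<n/2$, there is one whose experiments all have $|U|=s$ and number at most $Cn^4\exp(12s^2/n)$.*

*(c) A procedure, blind or adaptive, whose experiments all have $|J|<\lfloor n/2\rfloor$ has $R(N)\ge1/16$ for every $N$.*

In particular, blind experiments that randomize half of the variables would have to be exponentially numerous.

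*Proof of necessity.* Fix a trap and a blind procedure. Apply (3) and Lemma 3 with $\delta=1/2$, conditioning on the chosen experiments, and let $\eta\to0$. This gives

$$R(N)\ge\tfrac1{16}\Pr(\text{no chosen experiment exposes the trap}).$$

There are finitely many traps. So a uniformly consistent blind procedure exposes all of them with probability tending to one. We bound the size of any family that does so.

For (a), fix $u$ and list the experiments containing $u$ as $U_1,\dots,U_m$ in order of increasing size. Suppose that $|U_j|\ge j+1$ for all $j$. Choose $a\in U_1\setminus\{u\}$, or any $a\ne u$ if $m=0$. Now consider $U_2,\dots,U_m$ in turn. When we reach $U_j$, at most $j-2$ pairs have been formed. If $U_j$ contains $a$ or one of these pairs, move on. Otherwise at most $j-2$ of the elements of $U_j\setminus\{u\}$ have been used, and we make a new pair from two unused ones. At the end, add arbitrary pairs to complete a trap. No experiment exposes it.

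Hence $|U_j|\le j$ for some $j$, and consequently

$$\sum_{U\ni u}\frac1{|U|}\ge1 .$$

Summing over $u$ counts each nonempty experiment exactly once, so there are at least $n$ experiments.

For (b), fix $u$ and an experiment $U\ni u$ with $|U|=s$, and draw the rest of the trap uniformly. Equivalently, fix the trap and draw the other $s-1$ members of $U$ one at a time. After $j$ draws that avoid $a$ and complete no pair, at least $j$ remaining variables are forbidden. These are $a$ and the partners of the variables drawn, at most one of which is unpaired. So $U$ exposes the trap with probability at most

$$\prod_{j=0}^{s-2}\Big(1-\frac jn\Big)\le\pi(s):=\exp\Big(-\frac{(s-1)(s-2)}{2n}\Big). \tag{8}$$

As $\pi$ is nonincreasing, exposing all traps takes at least $1/\pi(s)$ experiments.

For (c), an exposing experiment randomizes $a$ and a member of each pair, so it has $|J|\ge p+1=\lfloor n/2\rfloor$. If no experiment is this large, the chain rule bounds the total divergence by $12n\eta\delta^2N$, even for an adaptive procedure. Apply (3) with $\delta=1/2$ and let $\eta\to0$. □

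For sufficiency we need a counterpart of the pair condition that also covers limits of stable models.

**Lemma 4.** *Let $\mathcal B$ be a set of admissible coefficient matrices, and fix a family of experiments. Suppose that for every $B$ in the closure of $\mathcal B$, every $u$, and every $v\ne0$ with $v_u=0$, the family contains some $U\ni u$ for which $v$ and the rows of $I-B$ indexed by $U$ are linearly independent. Then the family admits an estimator that is consistent uniformly over admissible models with $B\in\mathcal B$.*

*Proof.* Divide the samples evenly, and let $\hat B$ minimize

$$Q(B')=\sum_k\|(I-B')_{U_kV}\hat E_k\|_F^2$$

over $\mathcal K$. By (1) and (2), $Q(\hat B)\le Q(B)=\sum_k\|\Xi_k\|_F^2$ tends to zero in probability, uniformly. It suffices to show that small values of $Q(B)$ and $Q(\hat B)$ force $\hat B-B$ to be small, whatever the matrices $\hat T_k$ are.

Suppose not. By compactness, there is a sequence along which both values tend to zero, the two matrices converge to limits $B\ne B'$, and the column space of each $\hat E_k$ converges to a subspace $S_k$ of dimension $|J_k|$. All singular values of $\hat E_k$ are at least 1. Hence the rows of $I-B$ and $I-B'$ indexed by $U_k$ are orthogonal to $S_k$.

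Let $v$ be a nonzero row of $B'-B$, say row $u$. For every $U_k\ni u$, the vector $v$ and the $|U_k|$ rows of $I-B$ lie in $S_k^\perp$, which has dimension $|U_k|$. They are dependent, contrary to the hypothesis. □

*Proof of sufficiency in Theorem 2.* For (a), use the $n$ leave-one-out experiments.

For (b), let $B$ be a limit of admissible matrices. Each $B_{WW}$ has trace zero and spectral radius at most 1, so its eigenvalue 1 has multiplicity at most $|W|/2$. Therefore the rows of $I-B$ indexed by $W$ have rank at least $|W|/2$. Equivalently, a subspace of dimension $d$ contains at most $2d$ of the rows.

Fix $u$ and $v$ as in Lemma 4. The vector $v$ and row $u$ are independent, because their $u$th coordinates are 0 and 1. Draw $s-1$ further rows at random without replacement. After $j$ independent ones, the span has dimension $j+2$, so it contains at most $j+3$ rows not yet drawn. All the vectors are thus independent with probability at least

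$$\prod_{j=0}^{s-2}\Big(1-\frac{j+3}{n-1-j}\Big). \tag{9}$$

This is positive for $s<n/2$, so the family of all sets of size $s$ satisfies Lemma 4. For $s>n/4$ it has at most $2^n\le\exp(12s^2/n)$ members.

For $s\le n/4$, each ratio in (9) is at most $(s+1)/(n-s+1)\le1/2$, so (9) is at least $\exp(-3s^2/n)$. Whether a given $U$ yields independence depends on the vanishing of a Gram determinant. There are at most $2^n$ such polynomials, of degree at most $2n$ in the $n^2+n$ entries of $(B,v)$.

By Rónyai et al. (2001), $h$ polynomials of degree at most $d$ in $k$ variables have at most $\binom{hd+k}{k}$ zero patterns. Here that number is $\exp(O(n^3))$. A union bound over the patterns shows that $Cn^3\exp(3s^2/n)$ random sets containing $u$ serve all $(B,v)$ with positive probability. Taking such a family for each $u$ completes the proof. □

Lemma 4 also shows that feedback near instability is the source of the cost. If $I-B$ is invertible, then $v$ is a unique combination of its rows, and this combination involves some row $a\ne u$. Any experiment with $a\in J$ and $u\in U$ then yields independence. So the pair condition does give uniform consistency over the admissible acyclic models, and over those with $\|B\|\le1-\eta$ for a fixed $\eta>0$.

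Finally, both bounds of Theorem 1 are optimal up to constants.

**Theorem 3.** *Every procedure has $R(N)\ge1/(CN)$. There is an admissible model in which every uniformly consistent procedure uses at least $\log_2n$ experiments with probability tending to one.*

*Proof.* Compare $B=0$ with $B=\delta\mathbf 1_u\mathbf 1_a^\top$, using $e=(I-B)y$ as in Lemma 3. The laws agree unless $a\in J$ and $u\in U$. In that case the calculation in (7) gives divergence at most $3\delta^2/2$. Taking $\delta^2=1/(4N)$ in (3) proves the first claim.

With $\delta=1/2$, the overlap in (3) is at least the probability, at $B=0$, that no experiment has $a\in J$ and $u\in U$. Uniform consistency thus forces the pair condition to hold with probability tending to one. The $n$ variables then have distinct patterns of membership in the experiments, which requires $\log_2n$ experiments. □

## 5 SAMPLE SIZE

The leave-one-out design uses the fewest blind experiments, but its risk is of order $n/N$, since each sample informs only one row. Larger sets $U$ inform more rows but expose fewer traps. The balance lies at $|U|$ of order $\sqrt n$.

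**Theorem 4.** *Every blind procedure has $R(N)\ge\frac1{192}\min(1,\sqrt n/N)$, however many experiments it uses. There is a blind procedure with at most $Cn^{3/2}$ experiments and $R(N)\le C\sqrt n/N$ for $N\ge n^C$.*

*Proof of the lower bound.* Draw a trap uniformly, including its variable $u$. By (8), an experiment with $|U|=s$ exposes it with probability at most

$$\frac sn\,\pi(s)\le\frac{\sqrt n+2}{n}\le\frac2{\sqrt n}.$$

Hence, for some trap, the expected number of samples in exposing experiments is at most $2N/\sqrt n$. As $\eta\to0$, the bound on the total divergence from Lemma 3 tends to at most $12\delta^2N/\sqrt n$. Take $\delta^2=\min\big(1/4,\sqrt n/(24N)\big)$. Then (3) gives $R(N)\ge\delta^2/8$. □

*Proof of the upper bound.* Choose a prime $q$ between $200\Lambda^2\sqrt n$ and $400\Lambda^2\sqrt n$, and identify the variables with distinct points of $\mathbb F_q^2$. For each polynomial $f$ of degree at most 2 over $\mathbb F_q$, let $U_f$ be the set of variables on its graph. Run each $U_f$ with $N'=\lfloor N/(2q^3)\rfloor$ samples.

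Spend the other half of the budget on the leave-one-out experiments, obtaining a pilot estimate $A$. By (2), $\|A-B\|_F\le1/8$ except with probability $Cn^6/N^2$. Condition on a pilot estimate for which this holds.

To estimate row $u$, retain those $U_f\ni u$ with $\|A_{U_fU_f}\|\le5/8$. Retained sets have $\|B_{UU}\|\le3/4$, and discarded ones have $\|B_{UU}\|>1/2$. Exactly $q^2$ graphs pass through $u$. At most $q$ of them pass through any other given point, and at most one through any two other points. Therefore

$$\sum_{f:\,u\in U_f}\|B_{U_fU_f}\|_F^2\le\|B\|_F^2+2q\Lambda^2\le\Lambda^2(n+2q)\le q^2/8 .$$

So at least $q^2/2$ sets are retained. They surround $u$, because $q\le\varepsilon q^2/2$. For $N\ge n^C$, Lemma 1(b) bounds each mean squared error by $Cq/N$. An inaccurate pilot estimate contributes at most $Cn^6/N^2$. □

Eberhardt et al. compared soft and surgical interventions by simulation. Theorems 1 and 4 settle the comparison in the worst case. Consider one soft experiment on all variables, $x=Bx+c+e$, with $c\sim N(0,I)$ measured and independent of $e$. The regression matrix $\hat Z$ of $x$ on $c$ satisfies $(I-B)\hat Z=I+\Xi$, with $\Xi$ as in (2). When $\|\Xi\|\le1/2$, the usual instrumental variable estimate is

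$$I-\hat Z^{-1}=B+\Xi(I-B)+O(\|\Xi\|^2).$$

After clipping, its risk is at most $C/N$ for $N\ge n^C$. Blind surgical experiments thus need a factor of order $\sqrt n$ more samples to give the same guarantee, while adaptive ones lose at most a constant factor.

## 6 CONCLUSIONS

For the Gaussian models with bounded norm and variances studied here, the experiments that identify the direct effects need not support any guarantee of accuracy. Without a stability margin, a plan fixed in advance needs $n$ experiments and has worst-case error of order at least $\sqrt n/N$. A procedure that responds to its results needs an expected $\Theta(\log n)$ experiments and attains error of order $1/N$.

The lower bounds use models that are close to instability and strongly confounded, although their passive covariance is simply $I/2$. We make no corresponding claim for independent disturbances. The constants in Program 1 are far too large for practice, and we do not claim that its pavings can be computed in polynomial time. It remains open whether a deterministic procedure can be uniformly consistent with $O(\log n)$ experiments, and whether adaptivity gives the same savings when each experiment may randomize only slightly more than half of the variables.
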